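\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}

\title{Minimax exponents for the density of random shifts of unknown symmetric curves under Laplace-type noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $J$ unknown symmetric periodic curves, each translated by a random shift and sampled with noise at $n$ equispaced points. The shapes and the range of the shifts satisfy the assumptions of Castillo and Loubes (2009). The noise density is known and has a single singularity, of order $\nu\ge2$. This covers the Laplace law, and the Gaussian law with any positive amount of Laplace contamination. When the density of the shifts has H\"older smoothness $1\le\beta\le2$ and $J$ is a power of $n$, we determine its pointwise quadratic minimax risk up to a factor $n^{o(1)}$. As $J$ grows, the risk follows the classical rate, stays for a while at $n^{-\beta}$, decreases again as $(Jn^{31/10})^{-2\beta/(2\beta+4\nu+2)}$, and stops at $n^{-2\beta}$. The third rate is attained by deconvolving pairs of nearly mirror observations, and is polynomially slower than with known shapes.
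\end{abstract}

\noindent\textbf{Keywords}: Random shifts, Minimax lower bounds, Deconvolution, Incidental parameters.\\
\textbf{Subject Class. MSC}: 62G07, 62G20, 62C20.

\section{Introduction}

The purpose of this paper is to find how accurately the density $\varphi$ of i.i.d.\ shifts $\theta_1,\dots,\theta_J$ can be recovered from the panel
\begin{equation}\label{model}
Y_{ij}=f^{[j]}(t_i-\theta_j)+\eps_{ij},\qquad t_i=i/n,\quad i=1,\dots,n,\quad j=1,\dots,J,
\end{equation}
particularly when $J$ is much larger than $n$. Every individual has its own unknown shape $f^{[j]}$, which is even and periodic. The errors are i.i.d., independent of the shifts, and have a known density $p$.

Castillo and Loubes \cite{CL} introduced this problem for Gaussian errors and applied it to road traffic data. They estimate each shift by the method of \cite{DGT} and smooth the estimates with a kernel. If $\varphi$ has H\"older smoothness $\beta>1$, their bound on the mean squared error is of order
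\[
J^{-2\beta/(2\beta+1)}+(n/\log n)^{-2\beta/(\beta+2)},
\]
and they leave the optimality of the second term open. Their argument involves the noise only through a deviation bound and a bias bound for the estimated shifts. With no other information the exponent cannot be improved, see Remark \ref{rem:box}. We ask how far it can be improved by returning to the raw data, when the errors need not be exactly Gaussian.

One may expect the answer to be the same for all regular $p$. A single shift can be located only to within $n^{-1/2}$, with a nearly Gaussian error, and Gaussian deconvolution gains only logarithms. This suggests that the risk stalls near $n^{-\beta}$, as it does for Gaussian noise (Remark \ref{rem:gauss}). We show that an arbitrarily small Laplace contamination changes this. Let $p$ have a singularity of order $\nu\ge2$ in the sense of Section \ref{s2}; the Laplace law has $\nu=2$. Let the shapes range over the class used in \cite{CL}, let $1\le\beta\le2$ and $J=n^{\alpha+o(1)}$. Under a non-degeneracy condition on the classes, the pointwise minimax risk is
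\begin{equation}\label{main}
\cR_{n,J}=n^{o(1)}\times
\begin{cases}
J^{-\frac{2\beta}{2\beta+1}}, & 0<\alpha\le\beta+\frac12,\\[2pt]
n^{-\beta}, & \beta+\frac12\le\alpha\le\beta+2\nu-\frac{21}{10},\\[2pt]
\big(Jn^{31/10}\big)^{-\frac{2\beta}{2\beta+4\nu+2}}, & \beta+2\nu-\frac{21}{10}\le\alpha\le2\beta+4\nu-\frac{11}{10},\\[2pt]
n^{-2\beta}, & \alpha\ge2\beta+4\nu-\frac{11}{10}.
\end{cases}
\end{equation}
The lower bound holds for every $\beta\ge1$.

Our main contribution is the third line, with its two thresholds. With known shapes, the corresponding rate is $(Jn^{3/2})^{-2\beta/(2\beta+2\nu+1)}$, in a range given in Theorem \ref{thm:main}. Ignorance of the shapes therefore doubles the term $2\nu+1$. The reason is that the singularity of one error is blurred by the uncertainty on the shape, whereas this uncertainty cancels between two observations at nearly the same distance from the centre of symmetry. The exponent $\frac{31}{10}=2+\frac12+\frac25+\frac15$ combines the number of pairs with the rates at which one curve reveals its shift, its shape and its slope.

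Apart from \cite{CL}, the closest works belong to two groups. In the first, individual effects are measured more and more precisely. Bias corrections for their distribution are developed in \cite{JW,OY}, minimax rates for binomial observations are studied in \cite{LK}, and deconvolution with vanishing noise in \cite{Del,DMu}. In the second, the noise level is fixed. The contrast between Gaussian and ordinary smooth errors goes back to \cite{CH,Fan}, and it is noted in \cite{DM} that averaging replicates smooths the errors and can slow the rate. For curves with a common shape in Gaussian white noise, logarithmic bounds for the shift density are given in \cite{BG}. We know of no earlier minimax result combining singular noise, a growing number of measurements and a functional nuisance parameter for each individual.

Our estimator applies the Fourier inversion of \cite{SC} to a smoothed comparison of the two sides of a curve, in the spirit of rank estimators of a centre of symmetry \cite{HL}. That a difference of two observations removes a common effect, at the price of two error factors, is familiar from repeated measurements \cite{DHM}. The lower bound combines Le Cam's method with Hoeffding's decomposition and Gaussian integration by parts. Its main step shows that, under a random shape, all the first order terms of the likelihood and most of the second order terms carry no usable information.

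Section \ref{s2} treats a single curve and estimates the sign of its shift. Section \ref{s3} derives the density estimator, proves the lower bounds and establishes \eqref{main}. The lemmas are proved in Section \ref{s4}.

\section{Semiparametric estimation of the sign of a shift}\label{s2}

We build here a statistic whose expectation detects the sign of a shift much smaller than $n^{-1/2}$. Its variance is large, and will be reduced by averaging over the curves.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $\|\cdot\|_s$ for the $L^s$ norm on a Euclidean space, and $\mathcal F$ for the Fourier transform. Positive constants $c,C$ do not depend on $n$, $J$, the bandwidth or the unknown parameters, and $n$ is always large enough. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, with the same uniformity.

\subsection{A statistic based on mirror pairs}

\paragraph{Working assumptions.}
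The conditions on the shifts and the shapes are those of \cite{CL}.
\begin{itemize}
\item[(A1)] The shifts lie in $\Theta=[-\tau_0,\tau_0]$, where $0<\tau_0<1/4$.
\item[(A2)] The shapes belong to the class $F$ of $\mathcal C^2$ functions $f(t)=\sqrt2\sum_{k\ge1}f_k\cos(2\pi kt)$ with $f_1^2\ge\rho>0$ and $\|f''\|^2\le C_0$.
\end{itemize}
The conditions on the noise involve a real number $\nu\ge2$.
\begin{itemize}
\item[(N1)] The density $p$ is positive, bounded and continuous. It has mean zero, and $\int e^{c|y|}p(y)dy<\infty$ for some $c>0$.
\item[(N2)] It is smooth away from $0$. For some polynomial $p_\circ$ and every $k\ge0$,
\[
|(p-p_\circ)^{(k)}(y)|\le C_k|y|^{\nu-1-k}\ \ (0<|y|\le1),\qquad |p^{(k)}(y)|\le C_k\,p(y)\ \ (|y|\ge1).
\]
\item[(N3)] For all $\omega$, $|\mathcal Fp(\omega)|\ge c(1+|\omega|)^{-\nu}$.
\end{itemize}
These hold with $\nu=2$ for $p(y)=(1-a)(2\pi)^{-1/2}e^{-y^2/2}+\frac a2e^{-|y|}$, for any $0<a\le1$. They hold with $\nu=2k$ for a sum of $k$ independent standard Laplace variables.

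\paragraph{Construction of the statistic.}
Consider one curve
\[
Y_i=g(t_i)+\eps_i,\qquad g=f(\cdot-u),\qquad |u|\le u_0:=\tau_0+1/4,
\]
with indices read modulo $n$. The sign of $f_1$ is treated as known until Section \ref{s3}. Let $1/n\le h\le n^{-1/2}$ and put
\[
K=\lfloor n^{1/5}\rfloor,\qquad w=n^{-2/5},\qquad D=hn^{1/5},\qquad \lambda=n^{-1/2}\log n .
\]
The even indices in $\{1,\dots,n\}$ provide preliminary estimates $\hat g$ and $\tilde u\in(-\frac12,\frac12]$, defined by
\[
\hat c_k=\frac2n\sum_{i\ \mathrm{even}}Y_ie^{-2\pi\mathrm ikt_i},\qquad
\hat g(t)=\sum_{|k|\le K}\hat c_ke^{2\pi\mathrm ikt},\qquad
\sign(f_1)\,\hat c_1=|\hat c_1|e^{-2\pi\mathrm i\tilde u}.
\]

We next select a steep part of the curve. Set $c_*=\pi\sqrt\rho/4$. Divide $[0,1/2]$ into a fixed number of equal closed intervals of length at most $16c_*^2/C_0$, and discard the first and the last. For $f\in F$ we have $\|f'\|_\infty\ge8c_*$, $f'(0)=f'(1/2)=0$ and $|f'(t)-f'(s)|^2\le C_0|t-s|$. Hence $|f'|\ge4c_*$ on one of the remaining intervals. Let $I$ be the first of them on which $|\hat g'|\ge3c_*$, and let $\sigma$ be the sign of $\hat g'$ on $I$. If there is none, take the first remaining interval and $\sigma=1$.

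Write $s_l=1-t_l$ for the mirror image of $t_l$, and define
\[
\cP=\{(i,l):\ i,l\text{ odd},\ t_i\in I,\ s_l\in I,\ |t_i-s_l|\le D\}.
\]
Since $D\to0$ and $nD\to\infty$, we have $|\cP|\ge cn^2D$, and each index occurs in at most $CnD$ pairs.

Fix smooth functions $\chi$ and $\chi_0$. The first satisfies $|\chi|\le1$ and $\chi(z)=\sign z$ for $|z|\ge1$. The second takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
\[
G(a,a')=\chi_0(a)\chi_0(a')\,\chi\Big(\frac{a'-a}{\ell(a)}\Big),\qquad \ell(a)=h\sqrt{1+a^2/w^2}.
\]
Thus $G$ compares two residuals at resolution $h$ when they have their typical size $w$, and more coarsely otherwise. Under (N3), define $G^*$ by
\[
\mathcal FG^*(\omega_1,\omega_2)=\frac{\mathcal FG(\omega_1,\omega_2)}{\mathcal Fp(-\omega_1)\,\mathcal Fp(-\omega_2)} .
\]
Fourier inversion gives
\begin{equation}\label{unb}
\E\,G^*(a+\eps_1,a'+\eps_2)=G(a,a').
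\end{equation}
Finally, let
\[
U=\frac{\sigma}{|\cP|}\sum_{(i,l)\in\cP}G^*\big(Y_i-\hat g(t_i),\,Y_l-\hat g(s_l)\big),\qquad
S_0=\begin{cases}U,&|\tilde u|\le\lambda,\\ \sign\tilde u,&|\tilde u|>\lambda,\end{cases}
\]
and antisymmetrize with respect to time reversal:
\begin{equation}\label{sym}
S=\tfrac12\big\{S_0\big((Y_i)_i\big)-S_0\big((Y_{-i})_i\big)\big\}.
\end{equation}

\subsection{Asymptotic behavior of the statistic}

The following statements are uniform in $f\in F$ and $|u|\le u_0$.

\begin{lem}[Preliminary estimates]\label{lem:pilot}
Assume \textup{(N1)} and let $e=g-\hat g$. Then
\[
\E\|e\|^2\le Cn^{-4/5},\qquad \E\|e'\|^2\le Cn^{-2/5},\qquad \E|\tilde u-u|^4\le Cn^{-2}.
\]
There is an event $\cA$, determined by the even observations, whose complement has negligible probability, and on which $|\tilde u-u|\le\lambda$ and $\|e\|_\infty+\|e'\|_\infty\le Cn^{-1/10}\log n$.
\end{lem}

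\begin{lem}[Bias]\label{lem:bias}
Assume \textup{(N1)} and \textup{(N3)}. The function $b(u)=\E S-\sign u$ is odd, and $|b(u)|\le C\min(1,h^2/u^2)$.
\end{lem}

\begin{lem}[Second moment]\label{lem:var}
Assume \textup{(N1)} and \textup{(N3)}. Then $|S|\le n^C$ and
\[
\E S^2\le Cv_n,\qquad v_n=n^{-13/5}h^{-4\nu}.
\]
If $|u|>2\lambda$, the event $S\ne\sign u$ has negligible probability.
\end{lem}

\subsection{Case of a known shape}\label{s23}

When $f$ is given, single observations suffice. Choose $I$ and $\sigma$ so that $\sigma f'\ge4c_*$ on $I$. Let $G(a)=\chi_0(a)\chi(a/h)$, and define $G^*$ by $\mathcal FG^*(\omega)=\mathcal FG(\omega)/\mathcal Fp(-\omega)$. Replace $U$ by the average of $-\sigma G^*(Y_i-f(t_i))$ over the odd $i$ with $t_i\in I$.

\begin{lem}[Known shape]\label{lem:known}
For this statistic, Lemmas \ref{lem:bias} and \ref{lem:var} hold with $v_n=n^{-1}h^{1-2\nu}$.
\end{lem}

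\section{Nonparametric estimation of the density $\varphi$}\label{s3}

Let $H_M(\beta,L)$ be the set of densities supported in $\Theta$ and bounded by $M$ such that $|\varphi^{(k)}(x)-\varphi^{(k)}(y)|\le L|x-y|^{\beta-k}$ on $\R$, where $k=\lceil\beta\rceil-1$. We study
\[
\cR_{n,J}=\inf_{\hat\varphi}\ \sup_{x\in\Theta}\ \sup_{\varphi\in H_M(\beta,L)}\ \sup_{f^{[1]},\dots,f^{[J]}\in F}\E\big(\hat\varphi(x)-\varphi(x)\big)^2 .
\]
The same quantity is denoted by $\cR^\circ_{n,J}$ when the estimator may depend on the shapes.

\subsection{An estimator of the density}

Let $h$ be a positive multiple of $1/n$, and put $y_k=\lfloor nx\rfloor/n+kh$ for $k=-1,0,1$. For a function $\Psi$, let $\cL\Psi=\sum_k\omega_k\Psi(y_k)$ be the derivative at $x$ of the quadratic polynomial interpolating $\Psi$ at these nodes. Then $|y_k-x|\le2h$, $|\omega_k|\le C/h$ and $\sum_k\omega_k=0$. The vector $(Y_{i+ny_k,j})_i$ follows the model of Section \ref{s2} with $u=\theta_j-y_k$. We define
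\begin{equation}\label{est}
\hat\varphi(x)=\frac1J\sum_{j=1}^JZ_j,\qquad Z_j=-\frac12\sum_{k=-1}^1\omega_k\,S\big((Y_{i+ny_k,j})_i\big),
\end{equation}
where the sign of $f_1^{[j]}$ is replaced by that of $\sum_iY_{ij}\cos(2\pi t_i)$.

\begin{thm}[Upper bounds]\label{thm:up}
Assume \textup{(A1), (A2), (N1)} and $1\le\beta\le2$. The following bounds on $\E(\hat\varphi(x)-\varphi(x))^2$ are uniform in $x\in\Theta$, in $\varphi\in H_M(\beta,L)$ and in the shapes.
\begin{itemize}
\item[(i)] Let $n^{-1/2}\le h\le(1/4-\tau_0)/2$, and use $S_0=\sign\tilde u$ in \eqref{sym}. The risk is at most $C\{h^{2\beta}+(Jh)^{-1}\}$.
\item[(ii)] Assume \textup{(N3)} and let $1/n\le h\le n^{-1/2}$. The risk is at most
\[
C\log^2n\,\Big\{h^{2\beta}+\frac1{Jn^{31/10}h^{4\nu+2}}\Big\}.
\]
\item[(iii)] Under the conditions of \textup{(ii)}, with known shapes and the statistic of Section \ref{s23}, the risk is at most $C\log^2n\,\{h^{2\beta}+(Jn^{3/2}h^{2\nu+1})^{-1}\}$.
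\end{itemize}
\end{thm}

\begin{proof}
Given $\theta_j$, the mean of $n^{-1}\sum_iY_{ij}\cos(2\pi t_i)$ is $f_1^{[j]}\cos(2\pi\theta_j)/\sqrt2+O(1/n)$. By (A1), (A2) and Bernstein's inequality, the sign of $f_1^{[j]}$ is missed with negligible probability. Since $|Z_j|\le n^C$, we may argue as if it were known. Note also that $|\theta_j-y_k|\le u_0$.

We start with (ii) and (iii). Let $\Phi$ be the distribution function of $\varphi$, and let $b$ be the function of Lemma \ref{lem:bias} for the shape $f^{[j]}$. As $b$ is odd,
\[
\E Z_j=\cL\Phi-\frac12\int_0^{u_0}b(u)\,\cL\big[\varphi(\cdot+u)-\varphi(\cdot-u)\big]\,du .
\]
The rule $\cL$ is exact on quadratic polynomials, so $|\cL\Phi-\varphi(x)|\le Ch^\beta$. Moreover, $|\cL\Psi|$ is at most $C$ times the Lipschitz constant of $\Psi$. For the function in brackets this constant is at most $Cu^{\beta-1}$. Therefore
\begin{equation}\label{bias}
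|\E Z_j-\varphi(x)|\le Ch^\beta+C\int_0^{u_0}|b(u)|u^{\beta-1}du\le Ch^\beta\log n .
\end{equation}
If $|\theta_j-x|>3\lambda$, Lemma \ref{lem:var} shows that the three values of $S$ in \eqref{est} coincide, and so $Z_j=0$, outside an event of negligible probability. The event $|\theta_j-x|\le3\lambda$ has probability at most $6M\lambda$. Hence $\E Z_j^2\le C\lambda h^{-2}v_n$. The $Z_j$ are independent, and (ii) and (iii) follow.

In case (i), $b$ is still odd, and Lemma \ref{lem:pilot} gives $|b(u)|\le C\min\{1,(nu^2)^{-2}\}$. The first inequality in \eqref{bias} then bounds the bias by $Ch^\beta$. If $|\theta_j-x|>4h$, the event $Z_j\ne0$ forces one of the six phase estimates to err by at least $|\theta_j-x|/2$. Its conditional probability is thus at most $Cn^{-2}|\theta_j-x|^{-4}$. It follows that $Z_j\neq0$ with probability at most $Ch$, so that $\E Z_j^2\le C/h$.
\end{proof}

\subsection{Lower bounds}

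We need the classes to leave room for perturbations. The next condition holds as soon as $C_0$, $L$ and $M$ are large enough.
\begin{itemize}
\item[(A3)] We have $C_0>(2\pi)^4\rho$, and $H_{M/2}(\beta,L/2)$ contains a $\mathcal C^\infty$ density $\varphi_0$, supported in the interior of $\Theta$, with $\varphi_0(0)>0$.
\end{itemize}
We fix $f^0(t)=\sqrt2\,a_0\cos(2\pi t)$, with $\rho<a_0^2<C_0/(2\pi)^4$.

\begin{thm}[Lower bounds]\label{thm:low}
Assume \textup{(A1)--(A3), (N1), (N2)} and $\beta\ge1$. Let $\log J/\log n\to\alpha\in(0,\infty)$, and fix $\gamma\in(1/2,1]$. For $n$ large enough:
\begin{itemize}
\item[(i)] $\cR_{n,J}\ge c\,(J^{-2\beta/(2\beta+1)}+n^{-2\beta})$;
\item[(ii)] if $\alpha+\frac{31}{10}<\gamma(2\beta+4\nu+2)$, then $\cR_{n,J}\ge cn^{-2\beta\gamma}$;
\item[(iii)] if $\alpha+\frac32<\gamma(2\beta+2\nu+1)$, then $\cR^\circ_{n,J}\ge cn^{-2\beta\gamma}$.
\end{itemize}
The constants may depend on $\alpha$ and $\gamma$.
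\end{thm}

\begin{proof}[Proof of (i)]
The first term is the classical two-point bound, which holds even if the shifts are observed; see \cite[Chapter 2]{Tsy}. For the second, let $\Psi(t)=t+c_1n^{-\beta-1}\sin(2\pi nt)$ with $c_1$ small, and put
\[
f^1=f^0\circ\Psi,\qquad \varphi_1=(\varphi_0\circ\Psi)\,\Psi'.
\]
The function $f^1$ is even and periodic. Its frequencies are congruent to $\pm1$ modulo $n$, so its mean is zero. It is within $Cc_1$ of $f^0$ in $\mathcal C^2$, hence belongs to $F$. The derivative of order $k\le\lceil\beta\rceil$ of $\varphi_1-\varphi_0$ is bounded by $Cc_1n^{k-\beta}$, so $\varphi_1\in H_M(\beta,L)$.

Now $f^1(t_i-\theta)=f^0(t_i-\Psi(\theta))$ for all $i$, and $\Psi(\theta)$ has density $\varphi_0$ when $\theta$ has density $\varphi_1$. The parameters $(f^0,\varphi_0)$ and $(f^1,\varphi_1)$ therefore give the same law to the data, while $\varphi_1(0)-\varphi_0(0)=2\pi c_1\varphi_0(0)n^{-\beta}$.
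\end{proof}

We now prepare the proof of (ii). Let $h=n^{-\gamma}$. Choose $\delta>0$ so small that
\begin{equation}\label{delta}
\eta:=hn^{2\delta}\le n^{-1/2},\qquad \alpha+\tfrac{31}{10}+(8\nu+1)\delta<\gamma(2\beta+4\nu+2),
\end{equation}
and fix an integer $m\ge(\alpha+3)/\delta$.

\paragraph{The two densities.}
Let $\zeta$ be smooth and supported in $[-1,1]$, with $\zeta^{(m)}(0)=1$. Put
\[
\varphi_1=\varphi_0+\psi,\qquad \psi(\theta)=c_1h^\beta\zeta^{(m)}(\theta/h).
\]
For $c_1$ small, $\varphi_1\in H_M(\beta,L)$.

\paragraph{The random shape.}
Let $\xi$ have the standard Gaussian density $\cN$ on $\R^K$, and set
\[
f_\xi(t)=f^0(t)+c_0\sqrt{2/n}\,\sum_{k=1}^K\xi_k\cos(2\pi kt).
\]
If $c_0\in(0,1]$ is small, $f_\xi\in F$ whenever $|\xi|^2\le2K$, an event of probability at least $1-e^{-cK}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{B}
\|f_\xi^{(k)}\|_\infty\le(2\pi K)^{k-1}B(\xi)\le\eta^{1-k}B(\xi)\quad(k\ge1),\qquad B(\xi)=C(1+n^{-1/5}|\xi|).
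\end{equation}
For each fixed $C'$, the expectation $\E\exp\{C'B(\xi)^2\}$ stays bounded as $n\to\infty$. We write
\[
z_i=f_\xi(t_i-\theta)=f^0(t_i-\theta)+A_i\cdot\xi,\qquad A_i=c_0\sqrt{2/n}\,\big(\cos2\pi k(t_i-\theta)\big)_{1\le k\le K}.
\]

\paragraph{Splitting the noise.}
Let $r(y)=\{p(y)-p_\circ(y)-c_\eta\}\chi_0(y/\eta)$, where $c_\eta=O(\eta^{\nu-1})$ is chosen so that $\int r=0$. By (N2), $r$ is Lipschitz and bounded by $C\eta^{\nu-1}$. The function $q=p-r$ is a smooth density, since it is a polynomial on $[-\eta,\eta]$, and $p/2\le q\le2p$. Using (N2) and $\nu\ge2$, we get
\begin{equation}\label{qr}
\|r\|_1\le C\eta^\nu,\qquad \|r\|_2^2\le C\eta^{2\nu-1},\qquad |q^{(k)}|\le C_k\eta^{1-k}q\quad(k\ge1).
\end{equation}
Given $\theta$, the density of a curve with shape $f_\xi$ is $p_\theta=\sum_{P\subset\{1,\dots,n\}}p_{P,\theta}$, where
\[
p_{P,\theta}(y)=\int\prod_{i\in P}r(y_i-z_i)\prod_{i\notin P}q(y_i-z_i)\,\cN(\xi)\,d\xi .
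\]
We set $q_\theta=p_{\emptyset,\theta}$, and $\bar p_k=\int p_\theta\,\varphi_k(\theta)d\theta$ for $k=0,1$.

Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$, and let $\Lambda\ge1$ be a large constant, fixed in Lemma \ref{lem:rows}. A pair $\{i,l\}$ is \emph{far} if $\langle t_i-t_l\rangle$ and $\langle t_i+t_l\rangle$ are both at least $\Lambda/K$. Otherwise it is \emph{near}. The next three lemmas remove the terms that carry no information, bound the others, and control the denominator.

\begin{lem}[Singletons and far pairs]\label{lem:far}
If $P$ is empty, a singleton or a far pair, then $\|\int p_{P,\theta}\,\psi(\theta)d\theta\|_1\le Cn^{-m\delta}$.
\end{lem}

\begin{lem}[Near pairs and larger sets]\label{lem:near}
Let $W_\theta$ be the sum of $p_{P,\theta}$ over the near pairs and the sets with at least three elements. Then
\[
\int_{-h}^h\int\frac{W_\theta^2}{q_\theta}\,dy\,d\theta\le Ch\,n^{13/5}\eta^{4\nu}\log^2n .
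\]
\end{lem}

\begin{lem}[Comparison with the mixture]\label{lem:den}
Let $\cB_\theta=\{q_\theta>n^{1/2+\delta}\bar p_0\}$. Uniformly in $|\theta|\le h$, the integral $\int_{\cB_\theta}q_\theta$ is negligible.
\end{lem}

\begin{proof}[Proof of (ii) and (iii)]
Write $\bar p_1-\bar p_0=\Delta_1+\Delta_2$, with $\Delta_1=\int W_\theta\mathbf 1_{\cB_\theta^c}\,\psi(\theta)d\theta$. The contribution of $W_\theta\mathbf 1_{\cB_\theta}$ to $\|\Delta_2\|_1$ is negligible, by the Cauchy--Schwarz inequality and Lemmas \ref{lem:near} and \ref{lem:den}. Lemma \ref{lem:far} then gives $\|\Delta_2\|_1\le Cn^{2-m\delta}=o(1/J)$. Next,
\[
\int\frac{\Delta_1^2}{\bar p_0}\le\|\psi\|_2^2\;n^{1/2+\delta}\int_{-h}^h\int\frac{W_\theta^2}{q_\theta}
\le Cn^{31/10+(8\nu+1)\delta}\,h^{2\beta+4\nu+2}\log^2n,
\]
which is $o(1/J)$ by \eqref{delta}. At each point, $|\bar p_1-\bar p_0|$ is at most $2|\Delta_1|$ or at most $2|\Delta_2|$. Hence
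\[
\int(\sqrt{\bar p_1}-\sqrt{\bar p_0})^2\le\int\frac{(\bar p_1-\bar p_0)^2}{\bar p_0+\bar p_1}\le4\int\frac{\Delta_1^2}{\bar p_0}+2\|\Delta_2\|_1=o(1/J).
\]
The total variation distance between $\bar p_0^{\otimes J}$ and $\bar p_1^{\otimes J}$ thus tends to zero. These are the laws of the panel when the $J$ shapes are independent copies of $f_\xi$. Conditioning all the shapes to lie in $F$ changes each law by at most $Je^{-cK}=o(1)$. Since $\varphi_1(0)-\varphi_0(0)=c_1h^\beta$, Le Cam's two-point argument for these two mixtures proves (ii).

For (iii), take $c_0=0$, so that every shape equals $f^0$. The proofs of Lemma \ref{lem:den} and of the case $P=\emptyset$ of Lemma \ref{lem:far} are unchanged. Take now $W_\theta=p_\theta-q_\theta$, for which
\[
\int\frac{W_\theta^2}{q_\theta}=\Big(1+\int\frac{r^2}q\Big)^n-1\le Cn\eta^{2\nu-1}.
\]
We obtain $\int\Delta_1^2/\bar p_0\le Cn^{3/2+4\nu\delta}h^{2\beta+2\nu+1}$. In place of the second condition in \eqref{delta}, we choose $\delta$ so that this is $o(1/J)$, and conclude as before.
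\end{proof}

\subsection{The minimax exponents}

\begin{thm}[Minimax rate of convergence]\label{thm:main}
Assume \textup{(A1)--(A3)}, \textup{(N1)--(N3)} with $\nu\ge2$, and $1\le\beta\le2$. If $\log J/\log n\to\alpha\in(0,\infty)$, then $\cR_{n,J}$ satisfies \eqref{main}. If moreover $\beta+\nu-1\le\alpha<2\beta+2\nu-\frac12$, then
\[
\cR^\circ_{n,J}=n^{o(1)}\big(Jn^{3/2}\big)^{-\frac{2\beta}{2\beta+2\nu+1}} .
\]
\end{thm}

For instance, take Laplace errors and $\beta=2$, where the bound of \cite{CL} would stop at $\log n/n$. Up to factors $n^{o(1)}$, the minimax risk reaches $n^{-2}$ at $J=n^{2.5}$ and remains there until $J=n^{3.9}$. It then equals $(Jn^{3.1})^{-2/7}$, and reaches $n^{-4}$ at $J=n^{10.9}$. With known shapes, this last accuracy requires only $n^{7.5}$ curves.

\begin{proof}
The right-hand side of \eqref{main} is $n^{-2\beta\gamma_*+o(1)}$, where
\[
\gamma_*=\min\Big\{\frac{\alpha}{2\beta+1},\ \max\Big(\frac12,\frac{\alpha+31/10}{2\beta+4\nu+2}\Big),\ 1\Big\}.
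\]
For the upper bound, take $h\asymp n^{-\gamma_*}$ in Theorem \ref{thm:up}, using (i) if $\gamma_*\le1/2$ and (ii) otherwise. The lower bound follows from Theorem \ref{thm:low}(i) if $\gamma_*<1/2$ or $\gamma_*=1$. In the remaining cases, let $\gamma$ decrease to $\gamma_*$ in Theorem \ref{thm:low}(ii). For known shapes, use parts (iii) of both theorems with the exponent $(\alpha+3/2)/(2\beta+2\nu+1)\in[1/2,1)$.
\end{proof}

\begin{rem}
For $\beta>2$, Theorem \ref{thm:low} still gives the lower bound in \eqref{main}. We do not prove a matching upper bound, because the oddness of $b$ removes only the first order term of the bias.
\end{rem}

\begin{rem}\label{rem:gauss}
As a benchmark, let $p$ be Gaussian, and take $q=p$, $r=0$ and $c_0=0$. Lemma \ref{lem:prod} below uses only the $L^2(q)$ norms of $q^{(k)}/q$, so it still applies. The case $P=\emptyset$ of Lemma \ref{lem:far} gives $\|\bar p_1-\bar p_0\|_1=o(1/J)$ for every $\gamma>1/2$. Thus $\cR_{n,J}\ge n^{-\beta-o(1)}$ for every finite $\alpha$, and the last two regimes of \eqref{main} do not occur.
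\end{rem}

\begin{rem}\label{rem:box}
Theorem 3.3 of \cite{CL} applies to all estimates $\hat\theta_j$ satisfying a deviation bound and a bias bound. Its exponent is optimal in that generality. Let $h=n^{-1/(\beta+2)}$ and $a=c_1\zeta_0(\cdot/h)$, where $\zeta_0\ge0$ is a smooth bump with $\zeta_0''(0)\ne0$. Draw $\theta$ from $\varphi_0$. Let $\hat\theta=\theta\pm n^{-1/2}$ with probability $a(\theta)/\varphi_0(\theta)$ each, and $\hat\theta=\theta$ otherwise. This estimate is conditionally unbiased and errs by at most $n^{-1/2}$. Its density is
\[
\varphi_1=\varphi_0+a(\cdot+n^{-1/2})+a(\cdot-n^{-1/2})-2a,
\]
which lies in $H_M(\beta,L)$ for small $c_1$. So $\hat\theta$ cannot be distinguished from an exact observation of a shift with density $\varphi_1$, although $|\varphi_1(0)-\varphi_0(0)|^2\asymp n^{-2\beta/(\beta+2)}$.
\end{rem}

\section{Appendix}\label{s4}

We first prove the lemmas of Section \ref{s2}.

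\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $c_k(g)$ be the complex Fourier coefficients of $g$. Since $f$ and $f'$ are bounded uniformly over $F$, comparing sums with integrals gives $|\E\hat c_k-c_k(g)|\le C(1+|k|)/n$. For $|k|\le K$ we deduce that $\E|\hat c_k-c_k(g)|^4\le Cn^{-2}$. With (A2), this yields
\[
\E\|e\|^2\le C(K/n+K^{-4}),\qquad \E\|e'\|^2\le C(K^3/n+K^{-2}).
\]
As $c_1(g)=f_1e^{-2\pi\mathrm iu}/\sqrt2$ and $u_0<1/2$, we also have $|\tilde u-u|\le C|\hat c_1-c_1(g)|$.

Let $\cA=\{\max_{|k|\le K}|\hat c_k-c_k(g)|\le c\lambda\}$ with $c$ small. By Bernstein's inequality, its complement has probability at most $CKe^{-c'\log^2n}$. On $\cA$ we have $|\tilde u-u|\le\lambda$ and
\[
\|e\|_\infty+\|e'\|_\infty\le CK^2\lambda+C\sum_{k>K}k|f_k|\le C(K^2\lambda+K^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Since $f$ is even, $(Y_{-i})_i$ follows the model with shift $-u$. Hence $b$ is odd, and it suffices to bound $\E S_0-\sign u$. Let $\bar S$ be the conditional mean of $S_0$ given the even observations. By \eqref{unb}, $|\bar S|\le1$, so $\cA^c$ contributes a negligible amount. On $\cA\cap\{|\tilde u|>\lambda\}$ we have $\bar S=\sign u$.

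Consider $\cA\cap\{|\tilde u|\le\lambda\}$. There $|u|\le2\lambda$ and $\|\hat g'-f'\|_\infty\le c_*$. The selection of $I$ therefore succeeds, and $\sigma f'\ge c_*$ within distance $2\lambda$ of $I$. By \eqref{unb}, $\bar S$ is the average over $\cP$ of $\sigma G(a_i,a_l')$, where
\[
a_i=e(t_i),\qquad a'_l=f(s_l+u)-f(s_l-u)+e(s_l).
\]
Both numbers lie in $[-1,1]$. Thus $\sigma G(a_i,a_l')=\sign u$ unless
\[
2c_*|u|<\Xi_{il}:=\ell(a_i)+|e(s_l)-e(t_i)|.
\]
The average over $\cP$ of a nonnegative function of $i$ is at most $C$ times its average over $\{1,\dots,n\}$. Furthermore,
\[
\frac1n\sum_ie(t_i)^2\le2\|e\|^2+\frac2{n^2}\|e'\|^2,\qquad |e(s_l)-e(t_i)|^2\le D\int_{t_i-D}^{t_i+D}e'(t)^2dt .
\]
Markov's inequality on $\cP$ gives
\[
|\bar S-\sign u|\le\frac C{u^2|\cP|}\sum_{\cP}\Xi_{il}^2\le\frac C{u^2}\Big\{h^2+\frac{h^2}{w^2}\Big(\|e\|^2+\frac{\|e'\|^2}{n^2}\Big)+D^2\|e'\|^2\Big\}.
\]
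By Lemma \ref{lem:pilot}, the expression in braces has expectation at most $Ch^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Since $h\le w$, we have $|\ell^{(k)}(a)|\le C_k\ell(a)(w+|a|)^{-k}\le C_k\ell(a)^{1-k}$. Also $\ell\le1$ on $[-2,2]$. The derivatives of $G$ of order at most $k$ are therefore $O(\ell(a)^{-k})$ on the strip $|a'-a|\le\ell(a)$, and $O(1)$ elsewhere. For integers $k\ge2$, the Sobolev norms satisfy
\[
\|G\|_{H^k}^2\le C+C\int\ell(a)^{1-2k}da\le Cwh^{1-2k},\qquad
\|G(a,\cdot)\|^2_{H^k}+\|G(\cdot,a')\|^2_{H^k}\le Ch^{-2k}.
\]
H\"older's inequality in the Fourier domain extends these bounds to real $k\ge2$. By (N3),
\[
\|G^*\|_2^2\le C\|G\|^2_{H^{2\nu}}\le Cwh^{1-4\nu},\qquad \|G^*\|_\infty\le C\|G\|_{H^{2\nu+2}}\le n^C .
\]
The function $\E G^*(\cdot,a'+\eps_2)$ is the one-dimensional deconvolution of $G(\cdot,a')$. Its squared $L^2$ norm is thus at most $Ch^{-2\nu}$, and the same holds in the other variable.

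Condition on the even observations, and recall that $p$ is bounded. Each term of $U$ has variance at most $Cwh^{1-4\nu}$. Two terms sharing one index have covariance at most $Ch^{-2\nu}$, and there are at most $CnD|\cP|$ such couples. Terms with no common index are independent. The conditional variance of $U$ is therefore at most
\[
C\,\frac{wh^{1-4\nu}}{n^2D}+C\,\frac{h^{-2\nu}}n=Cv_n\big(1+n^{8/5}h^{2\nu}\big)\le Cv_n,
\]
because $h^{2\nu}\le n^{-2}$. Its conditional mean lies in $[-1,1]$ and $v_n\ge1$, so $\E S^2\le Cv_n$. Finally, if $|u|>2\lambda$, then $S_0=\sign u$ on $\cA$, and the same argument applies to the reversed curve.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:known}]
For $h/c_*\le|u|\le2\lambda$ and $t_i\in I$, we have $-\sigma G(f(t_i-u)-f(t_i))=\sign u$. This gives the bound on the bias. The terms of $U$ are independent, there are at least $cn$ of them, and $\|G^*\|_2^2\le C\|G\|_{H^\nu}^2\le Ch^{1-2\nu}$. The rest of the two preceding proofs is unchanged.
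\end{proof}

We turn to the lemmas of Section \ref{s3}. They rest on two auxiliary results.

\begin{lem}\label{lem:prod}
Let $B\ge1$. Consider at most $n$ smooth functions $a_i(t)$ with $|a_i^{(k)}|\le B\eta^{1-k}$ for $1\le k\le m$. Then, for $0\le k\le m$,
\[
\int\Big|\partial_t^k\prod_iq(y_i-a_i(t))\Big|\,dy\le CB^k\eta^{-k}.
\]
\end{lem}

\begin{proof}
For $k\ge1$, let $X_{i,k}=\partial_t^kq(y_i-a_i(t))/q(y_i-a_i(t))$. Under the product density, these variables are centred, and independent for distinct $i$. By \eqref{qr} and the chain rule, $X_{i,k}$ has $L^2$ norm at most $CB^k\eta^{1-k}$. By Leibniz's rule, the derivative of the product, divided by the product, is a fixed linear combination of the sums
\[
\sum_{i_1<\dots<i_s}X_{i_1,k_1}\cdots X_{i_s,k_s},\qquad k_1+\dots+k_s=k,\quad k_1,\dots,k_s\ge1 .
\]
The terms of such a sum are orthogonal. Its $L^2$ norm is at most $Cn^{s/2}B^k\eta^{s-k}\le CB^k\eta^{-k}$.
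\end{proof}

\begin{lem}\label{lem:rows}
If $\Lambda$ is large enough, the following holds for $|\theta|\le h$.
\begin{itemize}
\item[(a)] We have $cw\le|A_i|\le Cw$, and $\sum_i(A_i\cdot v)^2\le|v|^2$ for all $v\in\R^K$.
\item[(b)] For a far pair, $|A_i\cdot A_l|\le\frac12|A_i||A_l|$.
\item[(c)] If $\Sigma_P$ is the Gram matrix of $(A_i)_{i\in P}$, then
\[
\int_{-h}^h\sum_{P\ \mathrm{near}}\min\{(\det\Sigma_P)^{-1/2},n^2\}\,d\theta\le Ch\,n^{13/5}\log n .
\]
\end{itemize}
\end{lem}

\begin{proof}
Since $\cos^2x+\cos^22x\ge7/16$, we have $|A_i|^2\asymp K/n\asymp w^2$. The second claim of (a) follows from the orthogonality of the trigonometric system on the grid, as $2K<n$.

Put $d_1=\langle t_i-t_l\rangle$ and $d_2=\langle t_i+t_l-2\theta\rangle$. Summing geometric series gives $|A_i\cdot A_l|\le n^{-1}(d_1^{-1}+d_2^{-1})$. For a far pair, $d_1\wedge d_2\ge\Lambda/(2K)$, and (b) follows.

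For (c), let $X,X'\in[-1,1]$ and consider
\[
Q(z)=z-X+\kappa(z-X)^2(z-X')^2 .
\]
The mean of $(z-X)^2(z-X')^2$ under the arcsine law on $[-1,1]$ is bounded below. So a bounded choice of $\kappa$ gives $Q$ mean zero. Then $Q$ is a combination of the Chebyshev polynomials $T_1,\dots,T_4$ with bounded coefficients. For every real $\mu$ we have $Q(X')-\mu Q(X)=X'-X$, whence
\[
(X'-X)^2\le C\sum_{s=1}^4\{T_s(X')-\mu T_s(X)\}^2 .
\]
Apply this to $X=\cos2\pi k(t_i-\theta)$ and $X'=\cos2\pi k(t_l-\theta)$, and sum over $k\le K/4$. We obtain
\[
\det\Sigma_P=|A_i|^2\min_\mu|A_l-\mu A_i|^2\ge\frac{cK}{n^2}\sum_{k\le K/4}\sin^2(\pi kd_1)\sin^2(\pi kd_2).
\]
For a near pair, $d_1\wedge d_2\le2\Lambda/K$. Keep only the indices $K'/2<k\le K'$, where $K'=K/(4\Lambda)$. For these, $\sin(\pi k(d_1\wedge d_2))\ge cK(d_1\wedge d_2)$. For the other factor we use
\[
\sum_{K'/2<k\le K'}\sin^2(\pi kd)\ge cK(1\wedge Kd)^2,\qquad 0\le d\le1/2 .
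\]
Indeed, some integer $1\le s\le K'/4$ satisfies $\sin(\pi sd)\ge c(1\wedge Kd)$, and $|\sin\pi sd|\le|\sin\pi kd|+|\sin\pi(k+s)d|$. It follows that
\[
\min\{(\det\Sigma_P)^{-1/2},n^2\}\le\frac{Cn}K\,\Omega(d_1)\Omega(d_2),\qquad \Omega(d)=\min\{(1\wedge Kd)^{-1},n^2\}.
\]

Fix $i-l$ modulo $n$. Since $h\ge1/n$, summing a nonnegative function of $d_2$ over $l$ and integrating over $|\theta|\le h$ gives at most $Cnh$ times its integral over $[0,1/2]$. Now $\int_0^{1/2}\Omega\le C$ and $\int_0^{2\Lambda/K}\Omega\le CK^{-1}\log n$. Similarly, the sum of $\Omega(d_1)$ over the nonzero residues $i-l$ is at most $Cn$, and the part with $d_1\le2\Lambda/K$ is at most $CnK^{-1}\log n$. The integral in (c) is therefore bounded by $Ch\,n^3K^{-2}\log n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}]
Let $\eta_1=hn^\delta$. Let $r^\flat$ be the convolution of $r$, at scale $\eta_1$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m-1$ vanish. The difference between the Dirac mass and such a kernel is the $m$th derivative of a bounded function with compact support. Hence
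\[
\|(r^\flat)^{(k)}\|_1\le C\eta_1^{-k}\quad(k\le m),\qquad r-r^\flat=\Gamma^{(m)},\qquad \|\Gamma\|_1\le C\eta_1^m,
\]
where $\Gamma$ has compact support.

We first replace the factors $r$ in $p_{P,\theta}$ by $r^\flat$, one at a time. The error at index $i\in P$ is an integral of the same form, containing $\Gamma^{(m)}(y_i-z_i)$. By Lemma \ref{lem:rows}(a) and (b), there is $v\in\R^K$ with $A_i\cdot v=1$, with $A_l\cdot v=0$ for the other index $l\in P$ if there is one, and with $|v|\le C/w\le C/\eta$. In particular $|A_k\cdot v|\le C$ for all $k$.

Integrate by parts $m$ times in $\xi$, in the direction $v$. The factor of index $l$ is constant in this direction, so the derivatives fall only on $\cN(\xi)\prod_{k\notin P}q(y_k-z_k)$. We have $\|\partial_v^s\cN\|_1\le C\eta^{-s}$, and Lemma \ref{lem:prod} applies to the product with $B=C$. The error thus has $L^1(dy)$ norm at most $C(\eta_1/\eta)^m=Cn^{-m\delta}$, uniformly in $|\theta|\le h$.

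After these replacements, fix $\xi$. By \eqref{B}, Lemma \ref{lem:prod} and the chain rule,
\[
\int\Big|\partial_\theta^m\Big\{\prod_{i\in P}r^\flat(y_i-z_i)\prod_{i\notin P}q(y_i-z_i)\Big\}\Big|\,dy\le CB(\xi)^m\eta_1^{-m}.
\]
The function $\psi$ is the $m$th derivative of $c_1h^{\beta+m}\zeta(\theta/h)$. Integrating by parts in $\theta$ and averaging over $\xi$, we bound the remaining term by $C(h/\eta_1)^m=Cn^{-m\delta}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:near}]
Fix $\theta$. Let $\tilde\E$ refer to the model $Y_i=z_i+\eps_i$ in which $\xi$ has density $\cN$ and the $\eps_i$ are independent with density $q$. Then $Y$ has density $q_\theta$, and
\[
\frac{p_{P,\theta}}{q_\theta}(Y)=\tilde\E\Big[\prod_{i\in P}\frac rq(\eps_i)\,\Big|\,Y\Big].
\]
These products are orthogonal, because $\int r=0$. By Jensen's inequality and \eqref{qr}, the sum over $|P|\ge3$ has second moment at most
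\[
\sum_{k\ge3}\frac{(Cn\eta^{2\nu-1})^k}{k!}\le Cn^3\eta^{6\nu-3}\le Cn^{13/5}\eta^{4\nu},
\]
since $\eta^{2\nu-3}\le n^{-1/2}$.

Let now $P=\{i,l\}$ be a near pair. We write $r\otimes r$ as a small function plus a divergence. Let $A_P$ be the matrix with rows $A_i,A_l$. Its polar decomposition is $A_P=\Sigma_P^{1/2}O$, where $O$ has orthonormal rows. On $\R^2$, define
\[
k_0(x)=\frac1\pi\mathbf 1_{|x|<1},\qquad k_1(x)=\frac x{2\pi}\big(|x|^{-2}-1\big)\mathbf 1_{|x|<1}.
\]
Both are integrable, and $k_0+\dv k_1$ is the Dirac mass. Their Fourier transforms are $O((1+|\omega|)^{-1})$. For the radial field $k_1$, this follows from $|\mathcal Fk_1(\omega)|=|1-\mathcal Fk_0(\omega)|/|\omega|$. Set
\[
u_P(y)=\int(r\otimes r)(y-\Sigma_P^{1/2}x)\,k_0(x)\,dx,\qquad
v_P(y)=\int(r\otimes r)(y-\Sigma_P^{1/2}x)\,O^{T}k_1(x)\,dx .
\]
Taking Fourier transforms shows that
\begin{equation}\label{div}
r\otimes r=u_P+\dv(A_Pv_P).
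\end{equation}
The functions $u_P$ and $v_P$ are Lipschitz and supported in a fixed compact set. Their integrals with respect to either coordinate vanish. By Plancherel's formula,
\[
\mathcal E_P:=\|u_P\|_2^2+\|v_P\|_2^2\le C\int\frac{|\mathcal Fr(\omega_1)\,\mathcal Fr(\omega_2)|^2}{1+\omega^T\Sigma_P\,\omega}\,d\omega .
\]
By \eqref{qr}, the numerator is at most $C\eta^{4\nu}$, and its integral is at most $C\eta^{4\nu-2}\le Cn^2\eta^{4\nu}$. We use the first bound where $\omega^T\Sigma_P\omega\le n^2$ and the second elsewhere, or else the second everywhere. As $\det\Sigma_P\le1$, this gives
\begin{equation}\label{energy}
\mathcal E_P\le C\eta^{4\nu}\log n\ \min\{(\det\Sigma_P)^{-1/2},n^2\}.
\end{equation}

Insert \eqref{div} in the definition of $p_{P,\theta}$. Evaluated at $(y_i-z_i,y_l-z_l)$, the divergence term equals $-\dv_\xi\{v_P(y_i-z_i,y_l-z_l)\}$. One integration by parts in $\xi$ yields
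\[
\frac{p_{P,\theta}}{q_\theta}(Y)=\tilde\E\Big[U_P-V_P\cdot\xi-\sum_{k\notin P}(A_k\cdot V_P)\frac{q'}q(\eps_k)\,\Big|\,Y\Big],
\qquad (U_P,V_P)=\frac{(u_P,v_P)(\eps_i,\eps_l)}{q(\eps_i)q(\eps_l)} .
\]
The variables $U_P$ and $V_P$ are centred in each of $\eps_i$ and $\eps_l$ separately. Since $q$ is bounded below on compact sets, $\tilde\E(U_P^2+|V_P|^2)\le C\mathcal E_P$.

The variables $U_P-V_P\cdot\xi$ are orthogonal for distinct pairs, with second moments $\tilde\E(U_P^2+|V_P|^2)$. The function $q'/q$ is bounded and centred. So the terms indexed by $(P,k)$ are orthogonal unless the sets $P\cup\{k\}$ coincide, and each such set arises at most three times. Also $\sum_k(A_k\cdot V_P)^2\le|V_P|^2$, by Lemma \ref{lem:rows}(a). Jensen's inequality now gives
\[
\int\frac1{q_\theta}\Big(\sum_{P\ \mathrm{near}}p_{P,\theta}\Big)^2\le C\sum_{P\ \mathrm{near}}\mathcal E_P .
\]
We integrate over $\theta$ and conclude by \eqref{energy} and Lemma \ref{lem:rows}(c).
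\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:den}]
Fix an integer $k\ge1$. We claim that, for all real $a$,
\begin{equation}\label{renyi}
\int q(y)^{k+1}p(y-a)^{-k}dy\le\exp\{C(a^2+\eta^3)\}.
\end{equation}
By (N1) and (N2), $\log p$ is Lipschitz. Together with $q\le2p$, this settles the case $|a|>1$. For $|a|\le1$, the ratio $X=p(\cdot-a)/q$ is bounded above and away from zero, so $X^{-k}\le1-k(X-1)+C(X-1)^2$. Moreover $\int Xq=1$, and $\int(X-1)^2q\le C(a^2+\eta^3)$ by \eqref{qr}. This proves \eqref{renyi}.

Since $\varphi_0(0)>0$, the density $\bar p_0$ is at least $cn^{-1/2}$ times the average of $p_{\theta'}$ over $|\theta'-\theta|\le n^{-1/2}$. For such $\theta'$, \eqref{B} gives $\sum_i|f_\xi(t_i-\theta)-f_\xi(t_i-\theta')|^2\le B(\xi)^2$. The map $(x,y)\mapsto x^{k+1}y^{-k}$ is jointly convex on $(0,\infty)^2$. By Jensen's inequality in $(\theta',\xi)$ and \eqref{renyi},
\[
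\int q_\theta^{k+1}\,\bar p_0^{-k}\le Cn^{k/2}\,\E\exp\{C(B(\xi)^2+n\eta^3)\}\le Cn^{k/2}.
\]
Markov's inequality yields $\int_{\cB_\theta}q_\theta\le Cn^{-k\delta}$, and $k$ is arbitrary.
\end{proof}

\end{document}
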